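# Universality implies optimal approximation rates for transformer-type architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation efficiency of transformer-type architectures in the framework of Cheng, Lin, Shen and Li, where the token-mixing and token-wise layers are abstract families. We show that the universal approximation property (UAP) already forces fast approximation. Consider any architecture with the UAP whose layers are continuous and whose mixing layers can be scaled down. With $L$ blocks, feedforward width $W$ and no additional embedding dimension, it approximates $C^s$ maps of $n$ tokens in $\mathbb R^d$ with $L^p$ error $O((WL^2)^{-s/(dn)})$. This holds for the usual activations when $d\ge2$, and up to a logarithmic factor for every non-affine Lipschitz activation when $d\ge3$. The architecture also reproduces the accuracy of any finite-precision model on any individual equivariant target, with the choice of mixer affecting only an additive polylogarithmic term in the depth. Conversely, no softmax transformer with as many weights and blocks, and with weights of at most exponential size, improves this rate by more than a logarithmic factor, whatever its heads, ranks and embedding dimension.

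## 1 Introduction

A transformer [2] alternates layers that mix tokens with layers that act on each token separately. Many mixers are in use, including softmax, kernel, sparse and low-rank attention, convolution and pooling. The UAP was first proved one architecture at a time, starting with [3]. Cheng, Lin, Shen and Li [1] then gave a common criterion: a nonlinear, affine-invariant feedforward family and a mixing family that distinguishes tokens are together universal.

That criterion gives no bound on the size of the network, and [1] leaves open the quantitative question: *how does the choice of mechanism affect approximation efficiency?* The answer has been incomplete even for the original architecture. For $s$-Hölder targets of $D$ variables, $s\le1$, He, Jiao, Lu and Yang [5] place the number of fixed-width softmax blocks needed for error $\varepsilon$ between $\varepsilon^{-D/(4s)}$ and $\varepsilon^{-D/s}$. For an abstract mixer, we know of no rate at all.

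We show that, at fixed sequence length, *a universal architecture is automatically efficient*. The situation resembles the Solovay–Kitaev theorem [6], by which a dense set of quantum gates is automatically efficient. Our contributions are as follows.

- The UAP is equivalent to efficient simulation of all finite-precision models (Theorem 1). With the usual activations, a circuit of size $U$ reading $k$ digits per input is matched by $C_0U+C_1k^2$ blocks, where $C_0$ does not depend on the mixer.
- Every universal architecture attains the rate $(WL^2)^{-s/(dn)}$ for all $s>0$, with logarithmically many mixing layers (Theorem 2). The mixer need not be analytic, or even Lipschitz. For $d\ge3$, every continuous feedforward family allowed in [1] is covered, at the price of a logarithmic factor.
- Conventional networks with $P$ weights and depth $L$ cannot beat $(PL\log P)^{-s/(dn)}$ (Theorem 3). Spending weights on more heads, higher ranks or smoothly gated experts therefore gains at most a logarithm over spending them on feedforward width.
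- For dense kernel attention, one attention layer suffices for every positive kernel, which answers a second question of [1]. We also determine the joint rate in depth, width and weight precision up to constants (Section 4).

Appendix A reviews related work and the sources of our techniques.

## 2 Problem formulation

We write $X=([X]_1,\dots,[X]_n)\in\mathbb R^{d\times n}$, $D=dn$ and $K=[0,1]^{d\times n}$. The symbol $|\cdot|$ denotes the maximum norm, and $\|\cdot\|_p$ is the norm of $L^p(K)$, with $1\le p<\infty$ fixed. Unless stated otherwise, constants may depend on the architecture and on $n,d,p,s$.

### 2.1 Transformer architecture

Following [1], an architecture is a nonempty family $\mathcal G$ of maps $\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ together with a family $\mathcal H$ of maps $\mathbb R^d\to\mathbb R^d$. A *block* is
$$(\mathrm{Id}+h)\circ(\mathrm{Id}+g),\qquad g\in\mathcal G,\quad h\in\mathcal H,$$
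with $h$ applied to each token. It contains a *mixing layer* if $g\ne0$. Let $\mathcal T_L$ be the set of compositions of at most $L$ blocks, and let $\mathcal T=\bigcup_L\mathcal T_L$.

Let $\theta=\mathbf 1_{(0,\infty)}$. An *$r$-switch* is a continuous $\vartheta:\mathbb R\to\mathbb R$ with
$$|\vartheta(t)-\theta(t)|\le2^{-r}\qquad\text{for }2^{-r}\le|t|\le2^r.$$

**Definition 1 (Switching activation).** A function $\sigma$ is *switching* if there are $\kappa\in\mathbb N$ and uniformly bounded $r$-switches, one for each $r\ge1$, that are locally uniform limits of sums $\sum_{j=1}^\kappa c_j\sigma(a_jt+b_j)$.

A continuous $\sigma$ with distinct finite limits at $\pm\infty$ is switching, by rescaling. So is a continuous $\sigma$ for which $\sigma(t)/t$ has distinct finite limits. In that case $\sigma(\lambda t)/\lambda$ tends to a two-piece linear function $\rho$, and an affine image of $\rho(2^rt)-\rho(2^rt-1)$ is an $r$-switch. These two cases include sigmoid, tanh, ReLU, leaky ReLU, ELU, GELU, SiLU and softplus.

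We assume throughout:

- **(A1)** All maps in $\mathcal G$ and $\mathcal H$ are continuous, and $tg\in\mathcal G$ whenever $g\in\mathcal G$ and $0\le t\le1$.
- **(A2)** For some non-affine Lipschitz $\sigma:\mathbb R\to\mathbb R$, the family $\mathcal H$ contains all *neurons* $x\mapsto\sigma(a\cdot x+b)w$, where $a,w\in\mathbb R^d$ and $b\in\mathbb R$.
- **(A3)** Either $d\ge3$, or $d=2$ and $\sigma$ is switching.

Scalability in (A1) holds for every mixer with a trainable linear value or output map. Assumption (A2) follows from the nonlinearity and affine invariance required in [1]: take for $\sigma$ a coordinate of a non-affine Lipschitz member of $\mathcal H$ along a suitable line. We say that $\mathcal H$ *has width $W$* if it contains all sums of $W$ neurons. This is always true for $W=1$.

### 2.2 Approximation under permutation equivariance

A subgroup $G\le S_n$ acts by $[\pi X]_{\pi(i)}=[X]_i$. A map $F$ is *$G$-equivariant* if $F(\pi X)=\pi F(X)$ for all $\pi\in G$. The architecture has the *$G$-UAP* if the $L^p(K)$ closure of $\mathcal T$ contains all continuous $G$-equivariant maps. The layers themselves need not be equivariant.

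For $s>0$, let $\mathcal C^s_G$ consist of the $G$-equivariant maps on $K$ whose entries have Hölder norm at most one. This norm bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the highest ones. For a class $\mathcal N$ of measurable maps, set
$$E(\mathcal N)=\sup_{F\in\mathcal C^s_G}\ \inf_{\hat F\in\mathcal N}\|\hat F-F\|_p .$$

To compare architectures on an individual target, we use the following notion.

**Definition 2 (Digital model).** A *digital model of precision $k$ and size $U$* is a map $\Psi:K\to\mathbb R^{d\times n}$ computed by a Boolean circuit from the first $k\ge1$ binary digits of each entry of $X$. The circuit has two-input AND gates and free negations, and $U$ counts its input bits, gates and output bits. Each output entry is $2^{-j}(z-2^{\ell-1})$ for an $\ell$-bit integer $z$, where $j\ge0$ and $\ell\ge1$ are fixed for the model.

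Any network evaluated in finite precision is a digital model. Its size is at most its number of arithmetic operations times a polynomial in the word length.

## 3 Main results

We first isolate a finite piece of the token distinguishability condition of [1]. Let $Q$ be the least power of two with $Q\ge\max\{2,n^3n!\}$, and let $\Sigma=\{0,\dots,Q-1\}\times\{0,1\}$. A word $a\in\Sigma^n$ is *injective* if its letters are distinct. The group $G$ acts on pairs by $\pi(a,i)=(\pi a,\pi(i))$.

**Definition 3 (Finite token distinguishability).** The architecture is *finitely distinguishing* if there are points $v_\alpha\in\mathbb R^d$, $\alpha\in\Sigma$, and a network $\Phi\in\mathcal T$ with the following property. Write
$$Y_i(a)=[\Phi(v_{a_1},\dots,v_{a_n})]_i .$$
For injective words $a,a'$, the equality $Y_i(a)=Y_{i'}(a')$ implies that $(a,i)$ and $(a',i')$ lie in the same $G$-orbit.

**Theorem 1.** *Let $\nu=1$ if $\sigma$ is switching, and $\nu=2$ otherwise. The following are equivalent.*

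1. *The architecture has the $G$-UAP.*
2. *The architecture is finitely distinguishing.*
3. *There are constants $C_0,C_1$ with the following property. For every bounded measurable $G$-equivariant $F$ and every digital model $\Psi$ of precision $k$ and size $U$, some $\hat F\in\mathcal T$ satisfies*
$$\|\hat F-F\|_p\le\|\Psi-F\|_p+2^{-k}(1+\|F\|_\infty)$$
*and has at most $(C_0U+C_1k^2)^\nu$ blocks and at most $C_1k$ mixing layers.*

*The constant $C_0$ can be chosen to depend only on $\sigma$, $d$ and $p$.*

Thus whatever structure makes a target easy for one finite-precision model is available to every universal architecture. For example, if some model reaches error $\varepsilon$ with $\operatorname{polylog}(1/\varepsilon)$ bit operations, then each universal architecture does so with $\operatorname{polylog}(1/\varepsilon)$ blocks.

The proof uses the UAP only once, at a fixed accuracy, to obtain $\Phi$. This network then serves as a communication channel between tokens. Scaling down its mixing layers lets a token receive a message in its lowest digits while keeping its memory in the higher ones. The UAP says nothing about words with repeated letters, but a counting argument allows all tokens to detect such collisions without error. The tokens can then agree on distinct names and exchange their inputs digit by digit.

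**Theorem 2.** *Suppose that the architecture has the $G$-UAP, and let $s>0$. There is a constant $C$, independent of $W$ and $L$, such that the following holds when $\mathcal H$ is enlarged to have width $W$ and $L\ge C\log^6(2W)$:*
$$E(\mathcal T_L)\le\begin{cases}C\,(WL^2)^{-s/D}&\text{if $\sigma$ is switching,}\\[1mm] C\,\big(WL^2/\log^2(2WL)\big)^{-s/D}&\text{for every non-affine Lipschitz $\sigma$.}\end{cases}$$
*Only $O(\log(2WL))$ mixing layers are used.*

At fixed width this is the rate $L^{-2s/D}$ known for deep ReLU networks [8–11]. To our knowledge, the second bound is new even for $n=1$, where it makes the universality theorem of [4] quantitative for $d\ge3$. A general Lipschitz activation supplies no exact step function, so ordinary bit extraction is too expensive. We instead store bits in the itinerary of a chaotic interval map, and read them with inexpensive low-accuracy switches.

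Lower bounds need some restriction on the layers, since specially designed activations give arbitrary accuracy at fixed size [30, 37]. Call a Lipschitz function $\phi$ *tame* if $\mathbb R$ is a finite union of closed intervals, on each of which $\phi$ agrees with a function that is holomorphic and bounded by $C(1+|u|)^C$ on the disc $|z-u|\le c(1+|u|)$ around every point $u$ of that interval. Examples are ReLU, GELU, SiLU, sigmoid, tanh and
$$e^{-\max(u,0)},\qquad \max(u,1)^{-1},\qquad \max(u,1)^{-1/2}.$$
A *conventional network* is an acyclic computation graph whose sources are weights, constants and entries of $X$. Every other node is a sum of earlier nodes, a product of two, or a tame function of one, taken from a fixed finite list.

**Theorem 3.** *There is $c>0$ such that the following bounds hold for every $G$.*

1. *Fix a conventional network with $P\ge1$ weights, $N\ge2$ nodes and depth $\Delta\ge1$. Let $\mathcal N$ consist of its realizations in which all nodes are bounded by $R\ge4$ on $K$. Then*
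$$E(\mathcal N)\ge c\,\big(P\Delta\log(N\log R)\big)^{-s/D}.$$
2. *Suppose that $\mathcal N$ has $P$ arbitrary real weights and is evaluated with at most $t$ arithmetic operations, comparisons and exponentials, of which at most $q$ are exponentials. Then*
$$E(\mathcal N)\ge c\,\big(P^2(q+1)^2+P(q+1)t\big)^{-s/D}.$$
3. *If $\mathcal N$ has at most $2^M$ members, $M\ge1$, then $E(\mathcal N)\ge cM^{-s/D}$.*

Parts 2 and 3 follow from known VC-dimension bounds. Part 1 avoids the quadratic cost of exponentials in part 2, which is the source of the exponent $D/(4s)$ in [5].

To apply part 1, subtract the largest score in each softmax. A softmax over $n$ tokens then has constant depth, and so does a layer normalization with positive stabilizer. Hence a softmax transformer with $L$ blocks, $P$ weights and tame activations is conventional, with $\Delta=O(L)$ and $N=P^{O(1)}$. This holds for any embedding dimension and any number of heads or sigmoid-gated experts. If the weights are at most $\exp(P^{O(1)})$, so are all nodes, and
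$$E(\mathcal N)\ge c\,(PL\log P)^{-s/D}.\tag{1}$$
For $P\asymp WL$, Theorem 2 says that every universal architecture reaches this limit up to logarithms.

## 4 Applications to practical architectures

Many mixers have the form
$$[g(X)]_i=\frac{\sum_{j\in\mathcal I(i)}\mathsf k(W_Q[X]_i,W_K[X]_j)\,W_V[X]_j}{\sum_{j\in\mathcal I(i)}\mathsf k(W_Q[X]_i,W_K[X]_j)},\tag{2}$$
with a positive kernel $\mathsf k$ and trainable $d\times d$ matrices.

### 4.1 Kernel-based attention

Here $\mathcal I(i)=\{1,\dots,n\}$ and $G=S_n$. It is left open in [1] whether the number of mixing layers stays bounded for non-analytic kernels, such as that of [7].

**Corollary 1.** *For every positive kernel, Theorem 1(3) and Theorem 2 hold with a single mixing layer, after replacing $k^2$ by $k^c$ and $\log^6$ by $\log^c$ for a constant $c$.*

The construction can also be run with weights of limited precision.

**Corollary 2.** *Let $\mathcal N$ consist of the transformers with at most $L$ blocks, one head of the form (2), ReLU feedforward layers of width $W$, and all weights in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. There are constants $C,c$ such that*
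$$E(\mathcal N)\asymp(WLb)^{-s/D}\qquad\text{whenever }C\log^c(2WL)\le b\le L.$$

Taking $b=L$ shows that $O(\varepsilon^{-D/(2s)})$ softmax blocks of fixed width suffice. This is the square root of the upper bound in [5]. By (1), it is optimal up to a factor $\sqrt{\log(1/\varepsilon)}$ for real weights of size $\exp(L^{O(1)})$. By Theorem 3(2), it is optimal up to a constant for arbitrary real weights if the number of attention layers is bounded.

The comparison extends to the non-equivariant targets of [5] through a positional encoding. Adding $2i$ to every coordinate of token $i$ moves $K$ to a box whose images under $S_n$ are disjoint. A $C^s$ target on that box extends to an equivariant $C^s$ map of comparable norm on a larger cube.

### 4.2 Sparse attention and other mechanisms

Sparse attention with a continuous kernel, Linformer, Skyformer and circular convolution all satisfy (A1). Theorems 1 and 2 therefore turn the corresponding UAP statements of [1] into rates, with nothing further to verify. For a periodic schedule of sparsity patterns, take $\mathcal G$ to be the union of the families and insert a bounded number of identity blocks before each mixing layer.

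### 4.3 Layer normalization

A stabilized normalization in front of the mixer preserves (A1). For (2) with a continuous kernel, we can also normalize before every feedforward layer, if we allow an affine embedding into $\mathbb R^{d+2}$ and an affine readout.

Choose a nonzero $e\perp\mathbf 1$ and an isometry $A:\mathbb R^d\to\{\mathbf 1,e\}^\perp$, and represent $x$ by $e+\lambda Ax$. Then
$$\lambda^{-1}A^\top\mathrm{LN}(e+\lambda Ax)\to c\,x\qquad(\lambda\to0)$$
locally uniformly, for a constant $c>0$. Absorb $(c\lambda)^{-1}A^\top$ into the input matrices of each sublayer, and $\lambda A$ into its output matrix. This recovers the unnormalized network in the limit, at the same depth, so the rates persist.

### 4.4 A mechanism that needs logarithmically many mixing layers

The logarithmic number of mixing layers in Theorems 1 and 2 cannot be reduced in general.

**Proposition 1.** *For $n\ge2$ there is a family $\mathcal G$ of smooth maps such that, for every $\mathcal H$ satisfying our assumptions, the architecture has the $S_n$-UAP, but approximating the token mean to error $\varepsilon$ requires $\Omega(\log(1/\varepsilon))$ mixing layers at any depth.*

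## 5 Conclusion

At fixed sequence length, the mixing mechanism decides whether a transformer-type architecture is universal. Once it is, the architecture attains the best rate available to conventional networks, up to logarithms, and it simulates every finite-precision model efficiently.

Several limitations remain. The results concern $L^p$ with $p<\infty$. The constant $C_1$ may grow quickly with $n$, so mechanisms can still differ substantially on long sequences. The fastest rates use high-precision weights, a cost that Corollary 2 quantifies, and we make no claim about training. Finally, we do not close the gap for softmax transformers that have both unrestricted real weights and an unbounded number of attention layers.

## A Detailed related works

**Approximation results for transformers.** One softmax layer suffices for the UAP [26], and nearly optimal memorization bounds are given in [27]. Rates for particular architectures appear in [5, 28]. The finite-precision construction of [29] meets the storage lower bound up to a logarithm, while Corollary 2 meets it up to a constant. Sharp tradeoffs between width and precision for a specially designed activation are proved in [30]. VC-dimension bounds for hard attention are given in [35].

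**General architectures.** The control-theoretic results [1, 4, 32, 33] establish approximation or interpolation without depth bounds. The work [34] measures approximation by flow time rather than by the number of layers. Circuits are compiled into definable feedforward networks in [31]. Our setting adds three constraints: the mixer is known only to be universal, the residual stream has no spare coordinate, and the activation may be merely Lipschitz.

**Sources of the techniques.** Bit extraction goes back to [12], and its use with multiscale piecewise polynomials follows [8–11]. Linearizing an activation at a point is used in [19, 20]. Storing a computation in the digits of a real number appears in [18, 36], and our gate evaluation resembles the time-forward processing of [38]. Borrowing an occupied register and restoring it is the idea of reversible and catalytic computation [21, 22]. Random naming is standard in anonymous networks [23], and power-sum encodings in permutation-invariant models [24]. Our lower bounds combine rational approximation [15, 16] with the VC method for $L^p$ errors [11, 17].

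## B Proofs of Theorems 1, 2 and 3

A continuous map $\mathbb R^d\to\mathbb R^d$ has *cost* at most $L$ if it is a locally uniform limit of compositions of $L$ maps $\mathrm{Id}+h$, $h\in\mathcal H$. Costs add under composition, and a bound on the cost passes to locally uniform limits. A composition of token-wise maps of total cost $L$ and of $m$ mixing layers is therefore a uniform limit on $K$ of members of $\mathcal T_{L+m}$.

Set $\tau(r)=1$ if $\sigma$ is switching, and $\tau(r)=r$ otherwise.

### B.1 Token-wise computation

Constants in this subsection depend only on $\sigma$ and $d$. Translations have cost one. Choose $t_0$ where $\sigma'$ exists and is nonzero. As $\lambda\to0$,
$$x+\frac{\sigma(t_0+\lambda(a\cdot x+b))-\sigma(t_0)}{\lambda\sigma'(t_0)}\,w\ \longrightarrow\ x+(a\cdot x+b)w ,$$
so the map on the right has cost at most two. By Gaussian elimination, every affine map, singular or not, has cost $O(1)$.

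If $a\cdot w=0$, we call $x\mapsto x+f(a\cdot x+b)w$ a *shear by $f$*. Such a map preserves $a\cdot x$. Hence, if $f$ is a limit of sums of $N$ terms $c_j\sigma(a_jt+b_j)$, the shear has cost at most $\lceil N/W\rceil$.

Since $\sigma$ is not affine, $\psi(t)=\sigma(t+h)-\sigma(t)$ is nonconstant for some $h$. It is bounded and Lipschitz. Let $\mathcal S$ be the linear span of the functions $\psi(at+b)$.

**Lemma 1.**

*(a) There are $q,f\in\mathcal S$ that differ from $\sin(\pi t/2)$ and $2\cos(2\pi t)$, respectively, by at most $\frac1{10}\operatorname{dist}(t,\{-1,0,1\})$ on $[-2,2]$.*

*(b) For any $c_0,\dots,c_{M-1}\in[-1,1]$ there is $\iota\in\mathcal S$, with at most $M+1$ terms and Lipschitz constant $O(M^2)$, such that $\iota(j)=c_j$ for all $j$.*

*Proof.* **Step 1.** We show that for each large $\Lambda$ there are $\xi\in\mathbb R$ with $|\xi|\ge c$ and a complex $\mu\in L^1(\mathbb R)$ with $\|\mu\|_1\le C\Lambda$ such that
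$$\int\psi(t+b)\mu(b)\,db=e^{i\xi t}A(t),\qquad A(0)=1,\quad |A'|\le2/\Lambda.\tag{3}$$

As $\psi$ is bounded and nonconstant, its Fourier transform is not supported in $\{0\}$. So $\psi*\varphi\ne0$ for some $\varphi$ with $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. Take a smooth $\chi$ supported in $[-1,1]$ whose integer translates sum to one. Define $k_j$ by $\hat k_j(\zeta)=\chi(\Lambda\zeta-j)$, and put $\psi_j=\psi*k_j$. The norm $\|k_j\|_1$ is independent of $j$ and $\Lambda$.

We have $\psi*\varphi=\sum_j\psi_j*\varphi$, where only $O(\Lambda)$ indices contribute, all with $|j|/\Lambda\ge c$. One of them therefore has $\|\psi_j\|_\infty\ge c/\Lambda$. Put $\xi=j/\Lambda$. The function $e^{-i\xi t}\psi_j(t)$ has spectrum in $[-1/\Lambda,1/\Lambda]$, so by Bernstein's inequality its derivative is at most $\|\psi_j\|_\infty/\Lambda$. Choose $t_1$ with $|\psi_j(t_1)|\ge\|\psi_j\|_\infty/2$. Then $\psi_j(t+t_1)/\psi_j(t_1)$ has the form (3).

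**Step 2.** Let $\mathcal E$ be the Banach space of continuous functions on $[-2,2]$ that are differentiable at $-1,0,1$, with norm
$$\|u\|_\infty+\sum_{z\in\{-1,0,1\}}\ \sup_{t\ne z}\frac{|u(t)-u(z)|}{|t-z|}.$$
It is separable, because $u$ and its three difference quotients embed it in $C([-2,2])^4$.

Fix $a\ne0$. The function $\psi(a\,\cdot+b)$ lies in a bounded subset of $\mathcal E$ for almost every $b$. Its distance to any fixed element is a measurable function of $b$, since the suprema may be taken over rational $t$. Its integral against a real $L^1$ density is thus a Bochner integral, and lies in the closure of $\mathcal S\cap\mathcal E$.

For $0<\omega\le2\pi$, replace $t$ by $\omega t/\xi$ in (3) and let $\Lambda\to\infty$. The right side tends to $e^{i\omega t}$ in $C^1([-2,2])$. Hence the closure contains $\cos\omega t$ and $\sin\omega t$. The values of these functions at $(-1,0,1)$ span $\mathbb R^3$, so the same is true of $\mathcal S\cap\mathcal E$. A small correction therefore makes an approximation exact at those three points. This proves (a).

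**Step 3.** Let $\lambda\in\mathbb R^M$. By Parseval's identity, $|\sum_j\lambda_je^{i\omega j}|\ge\|\lambda\|_2$ for some $\omega\in[0,2\pi]$. Take $\Lambda=C'M^{3/2}$ with $C'$ large, and set $a=\omega/\xi$, so that $|a|\le2\pi/c$. Then (3) gives
$$C\Lambda\,\sup_b\Big|\sum_j\lambda_j\psi(aj+b)\Big|\ \ge\ \|\lambda\|_2-\|\lambda\|_1\frac{2|a|M}{\Lambda}\ \ge\ \frac12\|\lambda\|_2 .$$
By the separation theorem, the convex hull of the vectors $\pm(\psi(aj+b))_{j<M}$ with $|a|\le2\pi/c$ contains an open Euclidean ball about zero of radius $c'M^{-3/2}$. By Carathéodory's theorem, $(c_j)$ is a combination of $M+1$ such vectors whose coefficients have absolute sum $O(M^2)$. This proves (b). ∎

**Lemma 2.** *There are uniformly bounded $r$-switches $\vartheta_r$, $r\ge1$, such that every shear by $\vartheta_r$ has cost $O(\tau(r))$.*

*Proof.* For switching $\sigma$ this follows from Definition 1. Otherwise $d\ge3$. The function $q$ of Lemma 1 satisfies
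$$1.3\,t\le q(t)\le1\quad(0<t\le\tfrac12),\qquad |q(t)-1|\le0.7\,|t-1|\quad(|t-1|\le\tfrac12),$$
and the mirrored inequalities for negative $t$. Hence
$$\vartheta_r(t)=\tfrac12\big(1+q^{\circ m}(2^{-r}t)\big)$$
is an $r$-switch for some $m=O(r)$. It is bounded independently of $r$, because $q$ is bounded.

We may assume $a,w\ne0$. Since $a\cdot w=0$, there are affine coordinates $(u,v,y,\dots)$ in which $u=2^{-r}(a\cdot x+b)$ and $w$ is the unit vector in the $y$ direction. Let
$$H_\delta(u,v)=(q(u)+\delta v,\ u),$$
leaving the other coordinates fixed. For $\delta>0$, both $H_\delta$ and its inverse are compositions of affine maps with one shear by $q$, so both have cost $O(1)$.

Apply $H_\delta^m$, add half of one plus the first coordinate to $y$, and apply $H_\delta^{-m}$. This restores $u$ and $v$ exactly. As $\delta\to0$, the first coordinate of $H_\delta^m(u,v)$ tends locally uniformly to $q^{\circ m}(u)$. The composition therefore tends to the required shear. ∎

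**Lemma 3.** *Let a circuit of size $U$ compute $N:\{0,\dots,2^\ell-1\}^d\to\{0,\dots,2^{\ell'}-1\}^d$, and let $r\ge1$. There is a map $\phi$ of cost $O(U\tau(U+r))$ such that:*

- *$|\phi(x)-N(\lfloor x\rfloor)|\le2^{-r}$ whenever $x\in(0,2^\ell)^d$ has all coordinates at distance at least $2^{-r}$ from $\mathbb Z$;*
- *$|\phi|\le2^{O(U)}$ on all of $\mathbb R^d$.*

*Proof.* We first use the exact step function $\theta$. Suppose that $x_i\in(0,2A)$ and $x_j\in(0,B)$ are non-integers, where $A,B\ge1$ are powers of two. The two successive shears
$$x_j\leftarrow x_j+B\,\theta(x_i-A),\qquad x_i\leftarrow x_i-A\,\theta(x_j-B)$$
remove the leading binary digit of $x_i$ and make it the new leading digit of $x_j$. Fractional parts do not change. Call this a *move*.

**Step 1.** Move the $\ell$ digits of each of $x_2,\dots,x_d$ onto $x_1$, and reset $x_2,\dots,x_d$ to $\frac12$. Then move all $d\ell$ digits of $x_1$ onto $x_2$, and reset $x_1$. Now $x_2=I+\frac12$, where the digits of $I$ are the input bits in a fixed order.

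**Step 2.** Form a list of bits $y_1,\dots,y_T$, with $T\le2U$, as follows. The digits of $I$ come first. Next, for each gate in topological order, comes a two-bit field holding the sum of its two input literals. The leading bit of this field is the value of the gate. Last comes a one-bit field for each output literal.

The integer $\sum_ty_t2^{T-t}$ equals $2^{T-d\ell}I$ plus one term for each wire. That term is $y_t$ or $1-y_t$, where $t$ is the source of the wire, times the place value of the destination field. Define
$$S_t=\tfrac12+2^{T-d\ell}I+(\text{terms of the wires with source at most }t)-\sum_{t'\le t}y_{t'}2^{T-t'}.$$
Every wire points to a later field. Thus in $S_{t-1}$ the field containing position $t$ has received all its terms, the earlier positions have been cleared, and the later fields hold partial sums that do not overflow. It follows that
$$y_t=\theta(S_{t-1}-2^{T-t}),\qquad S_t=S_{t-1}+\alpha_t+\beta_ty_t,$$
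for fixed integers $\alpha_t,\beta_t$ of size $2^{O(U)}$.

One affine rescaling turns $x_2$ into $S_0$. For each $t$, reset $x_1$ to zero, shear $y_t$ into $x_1$, and add $\alpha_t+\beta_tx_1$ to $x_2$. Stop just before the output fields.

**Step 3.** The coordinate $x_2$ now holds the output bits plus $\frac12$. Reset the other coordinates to $\frac12$, move their bits onto them, and subtract $\frac12$ from every coordinate. With the output fields suitably ordered, the result is $N(\lfloor x\rfloor)$.

We have used $O(U)$ shears and affine maps. For the stated inputs, every argument of $\theta$ has absolute value between $2^{-r}$ and $2^{O(U)}$. Replace $\theta$ by $\vartheta_{r'}$ with $r'=C(U+r)$. As long as the accumulated error is below $2^{-r-1}$, each replacement adds at most $2^{O(U)-r'}$ to it, and existing errors are amplified only by the single rescaling. For large $C$, induction gives the first claim.

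For an arbitrary input, every coordinate is reset in Step 1. After that it changes only through resets, one rescaling and additions of size $2^{O(U)}$, because $\vartheta_{r'}$ is bounded. This gives the second claim. ∎

We call a map from Lemma 3, composed with affine maps on both sides, a *stage*. Signed integers are handled by adding fixed offsets. We identify bit strings with integers, and say that a token *holds* $z$ if it lies within $\frac14$ of $ze_1+\frac12\mathbf 1$. A stage can apply any circuit to the string that a token holds.

**Lemma 4.** *Suppose that a token holds a string $z$ of length $S$, in which $m$ fixed positions form an address. Let $T:\{0,1\}^m\to\{0,1\}$, and let $B$ be a power of two with $1\le B\le2^m$. The value of $T$ at the address can be appended to $z$ at cost*
$$O\Big(\frac{2^m}{BW}+(B+S)\,\tau(S)\Big).$$

*Proof.* Write the address as $(u,v)$, with $0\le u<M:=2^m/B$ and $0\le v<B$.

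*Switching activations.* Let $w_u$ be the integer with digits $T(u,0),\dots,T(u,B-1)$, and let $w_{-1}=0$. A stage rearranges $z$ so that $u$ forms its leading digits. Then add to $x_2$ the quantity
$$\sum_{j<M}(w_j-w_{j-1})\,\vartheta_r(x_1-j2^S/M),$$
which is arbitrarily close to $w_u$ for large $r$. This shear has cost $O(M/W+1)$. A stage of size $O(B+S)$ selects digit $v$ of $w_u$.

*General activations.* Let $I_1=[\frac12,1]$ and $I_0=[-1,-\frac12]$. The function $f$ of Lemma 1 maps each of these intervals onto a superset of $[-1,1]$. Taking successive preimages, we find points $c_u$ with
$$f^{\circ t}(c_u)\in I_{T(u,t)}\qquad(0\le t<B).$$
Let $\iota$ interpolate the $c_u$ as in Lemma 1(b). A stage writes
$$(x_1,x_2,x_3)=(0,\ v+2^{-S-4}z,\ u)$$
with error $2^{-C(B+S)}$, at cost $O(S(B+S))$. Add $\iota(x_3)$ to $x_1$, at cost $O(M/W+1)$. Then, for $t=0,\dots,B-1$, perform
$$x_3\leftarrow\vartheta_{CS}\big(x_1+2(x_2-t)\big),\qquad x_2\leftarrow x_2+x_3-1,\qquad x_3\leftarrow f(x_1),\qquad x_1\leftarrow x_3 .$$
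Each pass consists of affine maps and two shears, and has cost $O(S)$.

The Lipschitz constant of $f^{\circ t}\circ\iota$ is $2^{O(B+S)}$. So, for large $C$, the coordinate $x_1$ enters pass $t$ within $\frac18$ of $f^{\circ t}(c_u)$. By induction on $t$, the argument of the switch has absolute value at least $\frac18$, and the total error in $x_2$ stays below $2^{-S-6}$. The switch returns approximately $1$ for $t<v$, $T(u,v)$ for $t=v$, and $0$ for $t>v$. At the end, up to that error,
$$x_2=2v+T(u,v)-B+2^{-S-4}z .$$
A last stage reads $z$ and $T(u,v)$ from $2^{S+4}(x_2+B)+\frac12$. ∎

### B.2 Communication between tokens

In this subsection the architecture is finitely distinguishing. The values $Y_i(a)$, over all words $a\in\Sigma^n$, injective or not, form a finite set. We encode them by bit strings.

**Lemma 5.** *Suppose that each token $i$ holds an $M$-bit string $z_i$ containing a letter $a_i\in\Sigma$ at a fixed place. With $O(1)$ mixing layers and token-wise cost $O(M\tau(M))$, each token $i$ can append $Y_i(a)$ to its string.*

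*Proof.* Write $\Phi=\phi_m\circ(\mathrm{Id}+g_m)\circ\dots\circ\phi_1\circ(\mathrm{Id}+g_1)$, with token-wise maps $\phi_j$. For a negative power of two $\eta$ and for $\omega\in(0,1)$, let $\mathrm{rd}(y)=\eta\lfloor y/\eta+\omega\rfloor$, applied entrywise. Define
$$V_0=\mathrm{rd}(v_{a_1},\dots,v_{a_n}),\qquad V_j=\mathrm{rd}\Big(\phi_j\big(V_{j-1}+\mathrm{rd}(g_j(V_{j-1}))\big)\Big).$$
By continuity, these converge to the true intermediate states as $\eta\to0$, uniformly in $a$ and $\omega$. We fix constants in the following order.

1. Choose $\eta$ so small that, for all $\omega$, the $V_j$ stay in a fixed box and $[V_m]_i$ determines $Y_i(a)$ as the nearest possible value. Let $\mathcal V$ be the finite set of points of $\eta\mathbb Z^{d\times n}$ in that box.
2. Choose $\omega$ and $\gamma>0$ so that all entries of $g_j(V)/\eta+\omega$, for $V\in\mathcal V$, are at distance at least $3\gamma$ from $\mathbb Z$.
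3. Choose a power of two $\delta\le\eta$ so that $|g_j(X)-g_j(V)|\le\gamma\eta$ whenever $V\in\mathcal V$ and $|X-V|\le2\delta$.
4. Choose a power of two $Z\ge1$ that exceeds $2|\mathrm{rd}(g_j(V))|/\eta$ for all $j$ and all $V\in\mathcal V$.

None of these constants depends on $M$. Put $t=\delta2^{-M}/(Z\eta)\le1$.

Suppose that token $i$ holds $z_i$ and $[V]_i$, where $V=V_{j-1}$. A stage places it within $\gamma t\eta$ of
$$[V]_i+\delta2^{-M}z_ie_1=t\eta N_i,\qquad N_i=Z\big(2^M[V]_i/\delta+z_ie_1\big)\in Z\,\mathbb Z^d .$$
Apply the mixing layer $\mathrm{Id}+tg_j$, and call the new token $x_i$. Then
$$\Big|\frac{x_i}{t\eta}-N_i-\frac{[g_j(V)]_i}{\eta}\Big|\le2\gamma .$$
Hence the coordinates of $x_i/(t\eta)+\omega\mathbf 1$ are at distance at least $\gamma$ from $\mathbb Z$, and their integer parts form the vector
$$N_i+[\mathrm{rd}(g_j(V))]_i/\eta .$$

A stage reads this vector and separates the two terms by reduction modulo $Z$. It recovers $z_i$ and $[V]_i$ from $N_i$, and computes $[V_j]_i$ from a fixed finite table. All these circuits have size $O(M)$. Repeating for $j=1,\dots,m$ proves the lemma. ∎

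**Proposition 2 (Gathering the input).** *For $k,r\ge1$ there is a composition of $O(k)$ mixing layers and of token-wise maps of total cost $O(k^2\tau(k+r))$ with the following property. Outside a set $K_{\rm bad}\subset K$ of measure at most $2D\,2^{-r}$, one of two things happens.*

- *Every token holds a failure flag. This occurs on a set of measure at most $2^{-p(k+1)}$.*
- *For some $\pi_X\in G$, every token $i$ holds $\pi_X(i)$ and the first $k$ digits of all entries of $\pi_XX$.*

*Proof.* Let $k_0=\lceil p(k+1)\rceil$ and $\ell=k_0\log_2Q$. A first stage reads $\ell$ digits of each coordinate. It is correct unless some entry of $2^\ell X$ is within $2^{-r}$ of $\mathbb Z$, and this defines $K_{\rm bad}$.

**Step 1: detecting collisions.** If a value $y$ equals $Y_i(a)$ for some injective $a$, it determines the set $\mathrm{Let}(y)$ of letters of $a$. For other values, $\mathrm{Let}(y)$ is undefined.

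Let $\Sigma_0=\{0,\dots,Q-1\}\times\{0\}$. Call a set of letters *suspect* if it equals $\mathrm{Let}(Y_i(a))$ for some $i$ and some non-injective $a\in\Sigma_0^n$. On a word $a\in\Sigma_0^n$, token $i$ *accepts* if $\mathrm{Let}(Y_i(a))$ is defined and is not suspect.

If $a$ is not injective, every token rejects, by construction. If $a$ is injective, all tokens see the same letter set and make the same decision.

There are at most $\binom n2Q^{n-1}$ non-injective words. Each produces at most $n$ suspect sets, and each suspect set accounts for at most $n!$ injective words. The fraction of rejected words is therefore at most
$$(1+n\cdot n!)\binom n2\Big/Q\le\frac12 .$$

**Step 2: choosing names.** In round $j\le k_0$, apply Lemma 5 to the letters $(u,0)$, where $u$ is the $j$th base-$Q$ digit of the first coordinate of the input token. For uniform $X\in K$, these words are independent and uniform in $\Sigma_0^n$. So all rounds are rejected on a set of measure at most $2^{-k_0}$.

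In that case every token sets its failure flag and takes the name $0$. Otherwise token $i$ takes as its name $u_i$ the digit it used in the first accepted round. These names are distinct.

**Step 3: exchanging digits.** Suppose there was no failure. Since the names are distinct, a unique $\pi_X\in G$ makes the word $\pi_X(u_1,\dots,u_n)$ lexicographically least.

For each of the $dk$ digit positions of a token, apply Lemma 5 to the word $a$ with $a_i=(u_i,\beta_i)$, where $\beta_i$ is that digit of token $i$. This word is injective, so token $i$ learns the orbit of $(a,i)$. The element of the orbit with the least word of names is $(\pi_Xa,\pi_X(i))$. The token thus learns $\pi_X\beta$ and $\pi_X(i)$.

There are $O(k)$ rounds. Each uses strings and circuits of size $O(k)$, which gives the stated cost. ∎

### B.3 Proof of Theorem 1

**(1) implies (2).** Choose disjoint closed cubes $B_\alpha\subset[0,1]^d$, $\alpha\in\Sigma$, of equal volume $v>0$. Choose continuous functions $\chi_\alpha$ equal to one on $B_\alpha$ and zero on the other cubes. Label the $G$-orbits of pairs by distinct integers $o(a,i)$. The map
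$$[F(X)]_i=\sum_{a\in\Sigma^n}o(a,i)\prod_{j}\chi_{a_j}([X]_j)\ e_1$$
is continuous and $G$-equivariant. By the UAP, some $\Phi\in\mathcal T$ satisfies $|\Phi-F|<\frac12$ outside a subset of $K$ of measure less than $(v/|\Sigma|)^n$.

Draw the points $v_\alpha\in B_\alpha$ independently and uniformly. For injective $a$, the configuration $(v_{a_1},\dots,v_{a_n})$ is uniform on a box of volume $v^n$. By a union bound, some choice of points avoids the exceptional set for all injective words. Then $|Y_i(a)-o(a,i)e_1|<\frac12$ for all such words, which proves (2).

**(2) implies (3).** Apply Proposition 2, and fix $\rho\in G$. A final stage outputs zero on failure, and otherwise outputs
$$[\Psi(\rho\pi_XX)]_{\rho\pi_X(i)}$$
at token $i$. Its circuit has size $U'\le CU+C'k$, where $C$ does not depend on the mixer.

On the set of successful inputs, equivariance shows that the error of this ideal output is $|\Psi-F|(\rho\pi_XX)$. The average of its $p$th power over $\rho$ is
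$$\frac1{|G|}\sum_{\rho\in G}|\Psi-F|^p(\rho X),$$
whose integral over $K$ is $\|\Psi-F\|_p^p$. We choose a $\rho$ that does at least as well as the average.

The final stage is accurate to $2^{-r}$ outside $K_{\rm bad}$ and is bounded by $2^{O(U')}$ everywhere. The total error is therefore at most
$$\|\Psi-F\|_p+2^{-r}+2^{-k-1}\|F\|_\infty+(2D2^{-r})^{1/p}\big(2^{O(U')}+\|F\|_\infty\big).\tag{4}$$
Since $U\ge Dk$, a suitable $r=O(pU')$ makes (4) strictly smaller than the bound in (3). This leaves room to replace the limits by an actual network.

The number of blocks is $O(U'\tau(U'))$ for the final stage, with a constant depending only on $\sigma,d,p$, plus $O(k^2\tau(U'))$ for the gathering. The sum is at most $(C_0U+C_1k^2)^\nu$.

**(3) implies (1).** A continuous map on $K$ is uniformly approximated by tabulating rounded values on a fine dyadic grid. Such a table is a digital model. ∎

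### B.4 Proof of Theorem 2

Let $F\in\mathcal C^s_G$, let $J\ge1$, and put $k=J+\lceil Js\rceil$. By Theorem 1 we may apply Proposition 2. On success, every token holds the $k$-digit truncation $\hat X$ of $\pi_XX$, and $|F(\hat X)-F(\pi_XX)|=O(2^{-Js})$.

**Step 1.** Fix an entry $f$ of $F$. For a dyadic cube $I$ of side $2^{-j}$, let $f_I$ be the Taylor polynomial of degree $\lceil s\rceil-1$ at its lowest corner. Then $|f-f_I|=O(2^{-js})$ on $I$.

Let $I'$ be the parent of $I$, with $f_{I'}=0$ when $j=0$. In coordinates that identify $I$ with the unit cube, the coefficients of $f_I-f_{I'}$ are $O(2^{-js})$. For $j\le J$, round them to multiples of $2^{-\lceil Js\rceil-(J-j)}$. Each then has $O(J-j+1)$ bits.

Sum the rounded polynomials over the $J+1$ cubes containing $\hat X$. The result differs from $f(\hat X)$ by
$$O(2^{-Js})+O\Big(2^{-Js}\sum_{j\le J}2^{-(J-j)}\Big)=O(2^{-Js}).$$

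**Step 2.** At level $j$ the coefficient bits form $O(J-j+1)$ tables, each with an address of $jD$ bits. We append them one at a time by Lemma 4. The string always has length at most $S=O(J^2)$. Choose $B$ within a factor two of $\max\{1,\sqrt{2^{jD}/(W\tau(S))}\}$. The total cost is
$$\sum_{j\le J}O(J-j+1)\Big(\sqrt{2^{jD}\tau(S)/W}+S\tau(S)\Big)=O\Big(\sqrt{2^{JD}\tau(J^2)/W}+J^6\Big).\tag{5}$$

**Step 3.** A final circuit of size $O(J^3)$ evaluates the polynomials and selects column $\pi_X(i)$, or outputs zero on failure. As in (4), a suitable $r=O(J^3)$ gives total error $O(2^{-Js})$. The gathering and the final stage cost $O(J^6)$, and there are $O(J)$ mixing layers.

Take the largest $J$ with $2^{JD}\le cWL^2$ in the switching case, or with $2^{JD}\le cWL^2/\log^2(2WL)$ in general. If $c$ is small and $L\ge C\log^6(2W)$ with $C$ large, then $J\ge1$ and the total number of blocks is at most $L$. The error $O(2^{-Js})$ is the stated bound. ∎

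### B.5 Proof of Theorem 3

**Lemma 6.** *If the sets $\{X\in K:\hat F(X)_{11}>0\}$, $\hat F\in\mathcal N$, have VC dimension at most $V$, where $V\ge1$, then $E(\mathcal N)\ge cV^{-s/D}$.*

*Proof.* Fix a closed cube $K_0\subset K$ whose images under $S_n$ are disjoint. Divide it into $M=m^D$ equal subcubes. In each, place a rescaled copy of a fixed smooth bump that equals one on the concentric cube of half the side.

For $\xi\in\{\pm1\}^M$, let the $(1,1)$ entry of $F_\xi$ on $K_0$ be $c_0m^{-s}$ times the sum of the bumps with signs $\xi$. Set the other entries to zero. Extend equivariantly to the images of $K_0$, and by zero elsewhere. For small $c_0$, all $F_\xi$ lie in $\mathcal C^s_G$.

Suppose that $E(\mathcal N)<c_1m^{-s}$ with $c_1$ small. Then each $F_\xi$ has an approximant whose $(1,1)$ entry has the wrong sign on at most one eighth of the union of the inner cubes. A common offset selects one point in each inner cube. By Markov's inequality, for at least half of the offsets the resulting sign vector is within Hamming distance $M/4$ of $\xi$. Averaging over $\xi$, a single offset works for half of all $\xi$.

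A Hamming ball of radius $M/4$ contains at most $e^{-M/8}2^M$ vectors. So $\mathcal N$ realizes at least $\frac12e^{M/8}$ sign vectors on these $M$ points. Sauer's lemma allows at most $(eM/V)^V$, which is a contradiction once $M\ge CV$. Choosing $m\asymp V^{1/D}$ proves the lemma. ∎

Part 3 follows because a class with at most $2^M$ members has VC dimension at most $M$. Part 2 follows from [13, Theorem 8.14], which bounds the VC dimension of such a class by $O(P^2(q+1)^2+P(q+1)t)$. It remains to prove part 1.

**Step 1.** We show that a tame $\phi$ is approximated on $[-2^T,2^T]$, to error $2^{-T}$, by a rational function of degree $O(T^5)$ with no poles there.

Cover this range by $O(T)$ consecutive intervals. Choose each inside one analytic piece, with length comparable to, and at most half of, the radius $c(1+|u|)$ at its midpoint $u$. By Cauchy's estimates, Taylor polynomials of degree $O(T)$ have error at most $2^{-T-2}$. Correct them by linear terms so that they agree with $\phi$ at the endpoints $u_j$.

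The resulting continuous piecewise polynomial is within $2^{-T-1}$ of $\phi$, and has the form
$$p_0(u)+\sum_jp_j(u)\,|u-u_j|,$$
where the $p_j$ have degree $O(T)$ and are bounded by $2^{O(T^2)}$ on the range. Newman's theorem [15] gives a rational function of degree $O(m)$ within $3e^{-\sqrt m}$ of $|u|$ on $[-1,1]$. Rescale it and use it for each term, with $m=O(T^4)$.

**Step 2.** Make this replacement at every tame node, with $T=\lceil AN\log(NR)\rceil$ and $A$ a large constant. As long as errors are at most one, each level of the graph multiplies them by at most $CNR$ and adds at most $2^{-T}$. Since $\Delta\le N$, the output changes by at most $(NR)^{-A/2}$ on $K$, for all admissible weights.

For fixed $X$, the modified output is a ratio of polynomials in the weights, of degree at most $(CNT^5)^\Delta$. Its denominator does not vanish at admissible weights, so its sign is that of the product of numerator and denominator. By [14], a class defined by the sign of a polynomial of degree $\delta$ in $P$ parameters has VC dimension $O(P\log(2\delta))$. The modified class therefore has VC dimension at most
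$$V=O\big(P\Delta\log(AN\log R)\big).$$
Lemma 6 bounds its error below by $cV^{-s/D}$. For a sufficiently large constant $A$, the perturbation $(NR)^{-A/2}$ is less than half of this bound. This proves part 1. ∎

## C Proofs for the applications

### C.1 Proof of Corollary 1

It suffices to replace Proposition 2. Each token reads $k'=\lceil p(k+1)\rceil+\lceil2\log_2n\rceil$ digits of each coordinate, forming an integer $z_i<2^{dk'}$. Let $Z$ be the least power of two exceeding $n2^{ndk'}$. A stage writes
$$(z_i,w_i,0,\dots,0),\qquad w_i=\sum_{j=1}^nZ^{j-1}z_i^{\,j},$$
with error at most $1/(4n+4)$.

Take $W_Q=W_K=0$ and $W_V=n\,e_2e_2^\top$ in (2). Since $\mathsf k(0,0)>0$, this layer is linear, whatever the kernel. It replaces $w_i$ by $w_i+\sum_lw_l$.

The token recomputes $w_i$ from $z_i$ and subtracts it. The base-$Z$ digits of the remainder are the first $n$ power sums of $z_1,\dots,z_n$. Newton's identities give the polynomial $\prod_l(t-z_l)$, whose integer roots can be found in polynomial time [25].

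If two roots coincide, all tokens declare failure. This happens on a set of measure at most $n^22^{-k'}\le2^{-p(k+1)}$. Otherwise let $\pi_X$ be the sorting permutation. Each token knows the sorted list and its own rank, as Proposition 2 requires. All circuits have size $k^{O(1)}$, and the remaining arguments of Sections B.3 and B.4 apply with this change of size. ∎

### C.2 Proof of Corollary 2

The class has at most $2^{O(WLb)}$ members, so the lower bound is Theorem 3(3).

For the upper bound, use Sections B.4 and C.1, but also require $B\le c_0b$ in every application of Lemma 4. In place of (5), the number of blocks is
$$O\Big(\frac{2^{JD}}{c_0bW}+\sqrt{2^{JD}/W}+J^{c}\Big).$$
As $b\le L$, this is at most $L$ when $2^{JD}$ is a sufficiently small constant multiple of $WLb$. The error is then $O((WLb)^{-s/D})$.

With ReLU, no limits are needed. The function $\mathrm{ReLU}(2^rt)-\mathrm{ReLU}(2^rt-1)$ is an $r$-switch. For inputs in $K$, including $K_{\rm bad}$, all intermediate states are bounded by $2^{O(c_0b+J^c)}$, since every switch is bounded and every stage resets the coordinates.

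On this range, $x\mapsto x+(a\cdot x+\beta)w$ is realized exactly by adding $\mathrm{ReLU}(a\cdot x+\beta+Z)w$ and then subtracting $Zw$, for a power of two $Z=2^{O(c_0b+J^c)}$. The affine maps in the construction are translations, coordinate scalings, resets and additions of a multiple of one coordinate to another, so each is a composition of $O(1)$ such maps.

All weights are therefore dyadic rationals with $O(c_0b+J^c)$ digits. This is at most $b$ if $c_0$ is small and the constant $C$ in the statement is large. ∎

### C.3 Proof of Proposition 1

Choose points $v_\alpha$, $\alpha\in\Sigma$, at pairwise distance at least three, and a cube $\Omega\subset\mathbb R^d$ containing their unit neighborhoods. Let $\mathcal G$ consist of the smooth $S_n$-equivariant maps that vanish unless all tokens lie in $\Omega$ and are at pairwise distance at least one.

Let $\chi$ be a smooth bump supported in the unit ball, with $\chi(0)=1$, and let $o(a,i)$ label the orbits as in Section B.3. The map
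$$[g(X)]_i=\sum_{a\ \mathrm{injective}}\big(o(a,i)e_1-v_{a_i}\big)\prod_j\chi([X]_j-v_{a_j})$$
belongs to $\mathcal G$, and $\Phi=\mathrm{Id}+g$ satisfies Definition 3. By Theorem 1, the architecture has the $S_n$-UAP.

Partition $\mathbb R^d$ into $C$ cells, namely the complement of $\Omega$ and finitely many cubes of diameter less than one. Consider a network with $m$ mixing layers. Delete them, and record the cell occupied by a single token at each of the $m$ places where they stood. Some set $A\subset[0,1]^d$ of measure $|A|\ge C^{-m}$ has a constant record.

By induction over the layers, every mixer of the original network vanishes for inputs in $A^n$. On this set the first output token depends only on $[X]_1$. For every real $y$,
$$\int_A|y-x_1/n|\,dx\ge\frac{|A|^2}{4n}.$$
Integrating first over the second token, the $L^1$ error for the target $[F(X)]_i=\frac1n\sum_j[X]_j$ is at least
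$$\frac{|A|^{n+1}}{4n}\ge\frac{C^{-(n+1)m}}{4n}.$$
The $L^p$ error is no smaller, so error $\varepsilon$ requires $m=\Omega(\log(1/\varepsilon))$. ∎
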